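# Symmetries that Force Exchangeability of Partially Exchangeable Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law of a partially exchangeable random partition of the positive integers is given by a function $p(n_1,\ldots,n_k)$ of class sizes. Pitman's criterion for exchangeability is that this function be symmetric. Suppose it is known only that, for each $k$, the function is invariant under a subgroup $H_k$ of the symmetric group $S_k$. This is shown to force exchangeability iff $H_{k-1}$ and $H_k$ together generate $S_k$ for every $k\ge2$. Thus invariance under cyclic rotation is enough, while invariance under reversal, or under all even permutations, is not. The same condition decides which group invariances of Pitman's weighted finite dimensional distributions imply invariance under size-biased permutation. For random discrete distributions with all terms positive, rotation invariance outside a set of exceptional dimensions is sufficient iff that set is finite. For orderings of the two-parameter Poisson–Dirichlet frequencies, even permutations are sufficient, but reversal is not.

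## 1 Introduction

Pitman [8, 9] placed Kingman's [6] theory of exchangeable random partitions of $\mathbb N=\{1,2,\ldots\}$ inside a larger theory. In a *partially exchangeable partition* (PEP), the chance of seeing a given partition of $\mathbb N_n=\{1,\ldots,n\}$ is a function $p(n_1,\ldots,n_k)$ of its class sizes, listed in order of appearance. The limiting frequencies $P_1,P_2,\ldots$ of the classes can then have any joint law with $P_i\ge0$ and $\sum_iP_i\le1$. Exchangeability amounts to symmetry of $p$. Equivalently, with $R_i=1-P_1-\cdots-P_i$, each of the measures

$$G_k(dx)=E\big[R_1\cdots R_{k-1};\ (P_1,\ldots,P_k)\in dx\big] \tag{1}$$

must be invariant under all $k!$ permutations of the coordinates. When $\sum_iP_i=1$, these constraints characterize the random discrete distributions that are *invariant under size-biased permutation* (ISBP). See [8, Corollary 16] and [10, Theorem 4].

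Several other conditions are known to give the same conclusions. Donnelly [2] characterized ISBP by invariance under a single size-biased move to the front. Kallenberg [5, Corollary 7.41] showed that spreadable partitions of $\mathbb N$ are exchangeable, and Pitman and Yakubovich [11] showed the same for stationary PEP's of $\mathbb N$. Gnedin [4] recently found that these last two implications fail for partitions of $\mathbb N_5$. All these conditions come from shifting or deleting the integers being partitioned. They do not say how much of the symmetry of $p$ itself is needed.

The present paper answers that question for arbitrary groups of permutations. Let $p(n_1,\ldots,n_k)$ be invariant under a group $H_k\subseteq S_k$ for each $k$. According to Theorem 6, this forces exchangeability iff

$$H_{k-1}\text{ and }H_k\text{ generate }S_k\quad\text{for every }k\ge2. \tag{2}$$

For instance, the identities

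$$p(n_1,n_2,\ldots,n_k)=p(n_2,\ldots,n_k,n_1) \tag{3}$$

are sufficient. Unlike stationarity, they are sufficient for PEP's of a finite set too. Condition (2) is perhaps unexpected, since the two groups act on different functions, and a symmetry of $G_{k-1}$ need not be shared by $G_k$.

The counterexamples showing that (2) is necessary have finitely many classes. If all the $P_i$ are positive there is more redundancy: $G_{k+1}$ determines $G_k$, so full symmetry need only be checked along an infinite set of dimensions, however sparse. Theorem 9 shows that rotations behave in the opposite way. Any finite set of dimensions may be omitted from (3), but no infinite set may be omitted, however sparse. A classification of arbitrary groups $H_k$ in the positive case is not attempted here.

Section 2 fixes notation. Section 3 proves the sufficiency of (2), in a form that applies to finite sets, and Section 4 completes the classification. Positive frequencies are the subject of Section 5. Section 6 gives counterexamples with bounded density relative to the two-parameter residual allocation model. It also determines the laws of positive ranked frequencies for which even permutations suffice.

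## 2 Preliminaries

For a vector $x=(x_1,\ldots,x_k)$ and $\sigma\in S_k$, write

$$|x|=x_1+\cdots+x_k,\qquad r(x)=1-|x|,\qquad x_\sigma=(x_{\sigma(1)},\ldots,x_{\sigma(k)}).$$

The *rotations* are the powers of the cycle $(1\,2\,\cdots\,k)$. The group $S_{k-1}$ is identified with the subgroup of $S_k$ that fixes $k$. For a PEP of $\mathbb N_n$, the function $p$ is defined on all sequences with sum at most $n$, by restricting the partition to initial segments.

The following facts are taken from [8, Proposition 6, Corollary 7, Theorem 15 and Corollary 16].

**Proposition 1** (Pitman).

(i) *A PEP is exchangeable iff $p$ is symmetric. Whenever both sides are defined,*

$$p(n_1,\ldots,n_k)=\sum_{j=1}^k p(n_1,\ldots,n_j+1,\ldots,n_k)+p(n_1,\ldots,n_k,1). \tag{4}$$

(ii) *Laws of PEP's of $\mathbb N$ correspond bijectively to laws of frequency sequences $(P_i)$ with $P_i\ge0$ and $\sum_iP_i\le1$, through* (1) *and*

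$$p(n_1,\ldots,n_k)=\int\prod_{i=1}^k x_i^{n_i-1}\,G_k(dx). \tag{5}$$

(iii) *The partition is exchangeable iff every $G_k$ is symmetric. If $\sum_iP_i=1$ a.s., this holds iff $(P_i)$ is ISBP.*

**Definition 2** A *system* is a sequence $H=(H_k)_{k\ge1}$, where $H_k$ is a subgroup of $S_k$. For $k\ge2$, let $\Gamma_k$ be the subgroup of $S_k$ generated by $H_{k-1}$ and $H_k$. A PEP is *$H$-symmetric* if for each $k$ the function $p(n_1,\ldots,n_k)$ is invariant under $H_k$.

A finite measure on $[0,1]^k$ is determined by its moments. So by (5), a PEP of $\mathbb N$ is $H$-symmetric iff each $G_k$ is $H_k$-invariant.

Some examples will be made by a change of measure. Suppose the law of $(P_i)$ has density $F$ relative to a reference law with expectation $E^0$ and measures $G_k^0$. Then

$$G_k(dx)=E^0[F\mid (P_1,\ldots,P_k)=x]\;G_k^0(dx). \tag{6}$$

Recall also some standard facts about size-biased permutation (see for instance [3]). A size-biased permutation of positive weights $q_i$ lists them in increasing order of independent exponential times with rates $q_i$. If there are finitely many weights, they are followed by zeros. Any $l$ specified weights $v_1,\ldots,v_l$ appear in that relative order with probability

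$$\ell(v)=\prod_{i=1}^l\frac{v_i}{v_i+\cdots+v_l}. \tag{7}$$

A random discrete distribution is ISBP iff, given its decreasing rearrangement $P^\downarrow$, it is a size-biased permutation of $P^\downarrow$.

## 3 Partitions of a finite set

**Proposition 3** *Let $\Pi_n$ be an $H$-symmetric PEP of $\mathbb N_n$. Let $m\ge2$, and suppose that $\Gamma_k=S_k$ for $m\le k<n$. Then $p(n_1,\ldots,n_k)$ is symmetric whenever $k\ge m$ and $\sum_in_i\le n$.*

**Proof.** For $k\ge1$ and $d\ge0$ with $k+d\le n$, define the $H_k$-invariant polynomial

$$f_{k,d}(t_1,\ldots,t_k)=\sum_{a_1+\cdots+a_k=d}p(a_1+1,\ldots,a_k+1)\prod_{i=1}^k\frac{t_i^{a_i}}{a_i!},$$

where the $a_i$ are non-negative integers. Let $D$ be the sum of the partial derivatives in all the variables. This operator commutes with permutations of the variables. Comparison of coefficients turns (4) into

$$f_{k,d}(t)=Df_{k,d+1}(t)+f_{k+1,d}(t,0),\qquad k+d<n. \tag{8}$$

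It will be shown by induction on $d$ that $f_{k,d}$ is symmetric for all $k$ with $m\le k\le n-d$. For $d=0$ these polynomials are constants.

Assume the assertion for $d$, and take $m\le k\le n-d-1$. Put $f=f_{k,d+1}$. Let $\bar f$ be the average of $f$ over $S_k$, and let $g=f-\bar f$. Then $g$ is $H_k$-invariant.

By (8) and the inductive hypothesis, $Df$ is symmetric. Hence $Dg=0$, which means that $g$ is unchanged when a common number is added to all its arguments. In particular

$$g(t_1,\ldots,t_k)=g(t_1-t_k,\ldots,t_{k-1}-t_k,0). \tag{9}$$

Now use (8) with $(k-1,d+1)$ in place of $(k,d)$. It gives

$$f(\,\cdot\,,0)=f_{k-1,d+1}-Df_{k-1,d+2},$$

and the right side is $H_{k-1}$-invariant. So $g(\,\cdot\,,0)$ is $H_{k-1}$-invariant, and by (9) so is $g$ itself. Therefore $g$ is invariant under $\Gamma_k=S_k$. Since its average over $S_k$ is zero, $g=0$. □

**Corollary 4** *A PEP of $\mathbb N_n$ or of $\mathbb N$ is exchangeable iff* (3) *holds throughout the domain of $p$.*

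**Proof.** If $c_k=(1\,2\,\cdots\,k)$, then $c_{k-1}^{-1}c_k$ is the transposition of $k-1$ and $k$. Together with $c_k$ this generates $S_k$. Apply Proposition 3 with $m=2$. □

Pitman and Yakubovich [11, Section 3] use rotation invariance of $G_k$ to evaluate $EP_k$, and discuss the further identities supplied by other permutations. By Corollary 4, rotation invariance of all the $G_k$ already implies those identities.

## 4 Partitions of the positive integers

The converse rests on a perturbation that cannot be detected while two of the classes involved have yet to appear. Let $e_1,\ldots,e_N$ be the unit vectors of $\mathbb R^N$, and put

$$U=\{x\in\mathbb R^N:\ |x|<1,\ x_i>1/(N+1)\text{ for all }i\}.$$

**Lemma 5** *Let $\Gamma$ be a proper subgroup of $S_N$. There is a smooth function $\beta$, with compact support in $U$, that is $\Gamma$-invariant but not symmetric, and satisfies*

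$$\int_{-\infty}^\infty (a+bt)\,\beta\big(x+t(e_i-e_j)\big)\,dt=0 \tag{10}$$

*for all $x\in\mathbb R^N$, all real $a,b$, and all $i\ne j$.*

**Proof.** Take a smooth $\varphi\not\equiv0$ with compact support in $U\cap\{x_1>\cdots>x_N\}$, and let

$$\chi=\prod_{i<j}(\partial_i-\partial_j)^2\varphi .$$

The Fourier transform of $\chi$ is that of $\varphi$ times a non-zero polynomial, so $\chi\not\equiv0$. Two integrations by parts give (10) for $\chi$, and (10) is preserved by permuting coordinates. Put $\beta(x)=\sum_{\gamma\in\Gamma}\chi(x_\gamma)$. Among the $N!$ regions defined by the order of the coordinates, $\beta$ takes non-zero values in exactly $\#\Gamma$. So $\beta$ is not symmetric. □

**Theorem 6** *For a system $H$ the following are equivalent:*

(i) *$\Gamma_k=S_k$ for every $k\ge2$.*

(ii) *Every $H$-symmetric PEP of $\mathbb N$ is exchangeable.*

(iii) *Every sequence $(P_i)$ with $P_i\ge0$ and $\sum_iP_i=1$ a.s., such that $G_k$ is $H_k$-invariant for all $k$, is ISBP.*

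*If $\Gamma_N\ne S_N$, there is a non-exchangeable $H$-symmetric PEP of $\mathbb N$ that has exactly $N$ classes a.s., and for which $p(n_1,\ldots,n_k)$ is symmetric for all $k\notin\{N-1,N\}$.*

**Proof.** Proposition 3 gives (i) ⇒ (ii), and Proposition 1 gives (ii) ⇒ (iii). It remains to construct the example, with frequencies that sum to 1.

Take $\beta$ from Lemma 5 with $\Gamma=\Gamma_N$. Choose $c>0$ such that $\beta$ is not symmetric on the hyperplane $|x|=c$. For the reference law, let $(P_i)$ be a size-biased permutation of a uniform random point of the simplex $\{x\in(0,1)^N:|x|=1\}$. All the $G_k^0$ are then symmetric, and $(P_1,\ldots,P_N)$ has density proportional to $\ell(x)$ on the simplex.

Given $P_1,\ldots,P_{N-2}$, the point $(P_1,\ldots,P_N)$ lies on a segment in the direction $e_{N-1}-e_N$. By (7), its density on that segment is proportional to $x_{N-1}$. Since $\beta$ vanishes outside the positive orthant, (10) yields

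$$E^0[\beta(cP_1,\ldots,cP_N)\mid P_1,\ldots,P_{N-2}]=0.$$

So $F=1+\varepsilon\beta(cP_1,\ldots,cP_N)$ is a probability density for small $\varepsilon>0$. By (6), the law with this density has

$$G_k(dx)=\begin{cases}G_k^0(dx),&k\le N-2,\\ [1+\varepsilon\beta(cx,c\,r(x))]\,G^0_{N-1}(dx),&k=N-1,\\ [1+\varepsilon\beta(cx)]\,G_N^0(dx),&k=N,\\ 0,&k>N.\end{cases}$$

Because $\beta$ is invariant under both $H_{N-1}$ and $H_N$, each $G_k$ is $H_k$-invariant. But $G_N$ is not symmetric, as $G_N^0$ has a positive density on the simplex. The first $N$ frequencies are positive with sum 1, so there are exactly $N$ classes. □

**Example 7**

(a) Let $H_k$ be generated by reversal, so the assumption is that $p(n_1,\ldots,n_k)=p(n_k,\ldots,n_1)$. Then $\Gamma_4$ is the dihedral group of order 8, and there is a counterexample with four classes. No other choice of one involution in each dimension suffices either, since $S_4$ is not generated by two involutions.

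(b) Reversal together with interchange of the first two arguments does suffice. For $\Gamma_k$ then contains the rotations and the transposition $(1\,2)$.

(c) The alternating groups $A_k$ do not suffice, since $A_{k-1}\subseteq A_k$. So one permutation in each dimension can achieve what $k!/2$ permutations do not.

(d) The rotations in (3) cannot be replaced by arbitrary $k$-cycles. The maps $i\mapsto i+1$ and $i\mapsto 2i$ modulo 5 are a 5-cycle and a 4-cycle fixing 5, and they generate a group of order only 20.

## 5 Positive frequencies

Call $(P_i)$ *positive* if almost surely $P_i>0$ for all $i$ and $\sum_iP_i=1$. Then $G_k$ is carried by

$$\Delta_k=\{x\in(0,1)^k: r(x)>0\}.$$

For a measure $G$ on $\Delta_{k+1}$, define a measure $TG$ on $\Delta_k$ by integrating out the last coordinate and then dividing by $r$:

$$TG(dx)=\frac{G(dx\times(0,1))}{r(x)}.$$

For a positive sequence, (1) gives $G_k=TG_{k+1}$. Since $T$ preserves symmetry, a positive sequence is ISBP as soon as infinitely many $G_k$ are symmetric. Combined with Proposition 3, this proves:

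**Proposition 8** *If $\Gamma_k=S_k$ for all sufficiently large $k$, then every $H$-symmetric PEP of $\mathbb N$ with positive frequencies is exchangeable.*

For rotations nothing more can be discarded.

**Theorem 9** *For a set $\mathcal E\subseteq\mathbb N$ the following are equivalent:*

(i) *$\mathcal E$ is finite.*

(ii) *Every positive sequence $(P_i)$ such that $G_k$ is rotation invariant for all $k\notin\mathcal E$ is ISBP.*

The implication (i) ⇒ (ii) is a case of Proposition 8. For the converse, an asymmetry must be carried through arbitrarily long runs of constrained dimensions, using non-negative measures. The next two lemmas show that one free dimension before each run is enough.

For a non-negative measure $G$ on $\Delta_k$, let

$$\|G\|=\int\frac{G(dx)}{r(x_1)\,r(x_1,x_2)\cdots r(x_1,\ldots,x_{k-1})}.$$

Write $rG$ for the measure $r(x)G(dx)$. Then

$$\|TG\|=\|G\|,\qquad \|rG\|\le\|r\,TG\|. \tag{11}$$

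Suppose non-negative measures $G_k$ on $\Delta_k$ satisfy $TG_{k+1}=G_k$ and $\|G_1\|=1$. By Kolmogorov's theorem they arise through (1) from a sequence with all $P_i>0$, and $ER_k=\|rG_k\|$.

Let $G^{\rm sym}$ be the *sum* of the images of $G$ under all $k!$ permutations, so that $G^{\rm sym}\ge G$. Two simple bounds will be used:

- If a signed measure is carried by $\{r\ge c\}$, so is its image under $T$, and its total variation grows by a factor of at most $1/c$.
- If $G\ge0$ is carried by $\Delta_k\cap\{r\ge c\}$, then $\|G^{\rm sym}\|\le k!\,c^{-k}G(\Delta_k)$.

Fix $m\ge1$ and $M\ge m+2$. Call a non-negative measure $G$ on $\Delta_M$ *$m$-regular* if $T^{M-k}G$ is rotation invariant for $m+2\le k\le M$. Nothing is required in dimension $m+1$.

**Lemma 10** *For $w\in\Delta_m$ and $\varepsilon>0$ there is a finitely supported $m$-regular measure $G$ on $\Delta_M$ such that*

$$T^{M-m}G=\delta_w+\xi,\qquad \xi\ge0,\qquad\|\xi^{\rm sym}\|\le\varepsilon,\qquad\|rG\|\le\varepsilon .$$

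**Proof.** Put $j=m+2$, $L=M-j$, $\rho=r(w)$ and $c=\min(w_1,\ldots,w_m,\rho/2)$. Take parameters

$$0<a<c/2,\qquad \eta=\frac a{L+1},\qquad 0<s<\eta,\qquad u=\frac s{L+1}.$$

The constants in $O(s)$ may depend on $w$, $M$ and $a$, but not on $s$. Let

$$z=(w,\ \rho-a-s,\ a)\in\Delta_j .$$

Then $r(z)=s$, and every coordinate of $z$ except the last is at least $c$. Let $Z$ be the sum of the $j$ rotations of $\delta_z$.

*A signed extension.* Let $B$ be the sum of the $j$ rotations of the product measure

$$s\bigotimes_{i=1}^j\ \sum_{l=0}^L(-1)^l\binom Ll\delta_{z_i-l\eta}.$$

This is carried by $\Delta_j$, since $L\eta<a$. Moreover $B=sZ+B'$, where $B'$ has total variation $O(s)$ and is carried by $\{r\ge s+\eta\}$. Each factor of the product is an $L$th difference, which annihilates polynomials of degree less than $L$. Hence:

$$\text{if }\deg Q<L,\text{ integrating out }x_j\text{ from }Q(r(x))\,B(dx)\text{ gives zero.} \tag{12}$$

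Let $j\le k\le M$, and let $I$ be a $j$-element subset of $\mathbb N_k$. For $x$ in the support of $B$, let $\iota_I(x)$ be the $k$-vector with $x_1,\ldots,x_j$ in the places $I$, in that order, and $u$ in all other places. Then

$$r(\iota_I(x))=r(x)-(k-j)u>r(x)-s\ge0, \tag{13}$$

so $\iota_I(x)\in\Delta_k$. Put $Q_0=1$ and $Q_i(t)=t(t-u)\cdots(t-(i-1)u)$. Define a signed measure on $\Delta_k$ by

$$V_k=\sum_I(\iota_I)_*\Big(\frac{Q_{k-j}(r)}{r}\,B\Big),$$

where $(\iota_I)_*$ denotes the image under $\iota_I$.

Moving the last coordinate of $\iota_I(x)$ to the front gives $\iota_{I+1}(x')$, with $I+1$ taken modulo $k$. Here $x'=x$ if $k\notin I$, and otherwise $x'$ is $x$ with its last coordinate moved to the front. Since $B$ is rotation invariant, so is $V_k$.

Next,

$$TV_{k+1}=V_k,\qquad j\le k<M. \tag{14}$$

To see this, consider the term of $V_{k+1}$ indexed by $I$. If $k+1\in I$, then $T$ annihilates it by (12), because $Q_{k+1-j}(t)/t$ is a polynomial of degree $k-j<L$. If $k+1\notin I$, then $T$ deletes the final $u$ and divides by $r(x)-(k-j)u$. This produces the term of $V_k$ indexed by $I$.

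*Restoring positivity.* Write $V_M=V^++V'$, according to $B=sZ+B'$. Then $V^+\ge0$ because $Q_L(s)>0$. The measure $V'$ has total variation $O(s)$, and by (13) it is carried by $\{r\ge\eta\}$. With $|V'|$ its total variation measure, let

$$G^*=V_M+|V'|^{\rm sym}\ \ge\ 0 .$$

By (14), and because $T$ preserves symmetry, $G^*$ is $m$-regular. Since $V_j=Z+B'/r$,

$$T^LG^*=Z+Y,$$

where $Y$ has total variation $O(s)$ and is carried by $\{r\ge\eta\}$. Also $Y\ge0$, since $Z+Y\ge0$ and $Z$ is carried by the disjoint set $\{r=s\}$.

*The error in dimension $m$.* Let $G=\rho(a+s)G^*$. As $T^2\delta_z=\delta_w/(\rho(a+s))$,

$$T^{M-m}G=\delta_w+\xi,\qquad \xi=\rho(a+s)\,T^2(Z-\delta_z+Y)\ge0 .$$

Each of the $m+1$ other rotations $z'$ of $z$ ends in a coordinate that is at least $c$. So $T^2\delta_{z'}$ is carried by $\{r\ge c\}$ and has mass at most $c^{-2}$. It follows that

$$\|\xi^{\rm sym}\|\le 2a\,(m+1)!\,c^{-m-2}+O(s).$$

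By (11),

$$\|rG\|\le\|r\,T^LG\|\le s\|\delta_w\|+\|\xi\|.$$

Both bounds are at most $\varepsilon$ if first $a$, and then $s$, is chosen small enough. □

The error $\xi$ could destroy symmetries already arranged in dimensions up to $m$. This is avoided by making the error symmetric.

**Lemma 11** *Let $\lambda\ge0$ be a purely atomic measure on $\Delta_m$ with $\|\lambda\|<\infty$, and let $\varepsilon>0$. There is a purely atomic $m$-regular measure $G$ on $\Delta_M$ such that*

$$T^{M-m}G=\lambda+\nu,\qquad\|\nu\|\le\varepsilon,\qquad\|rG\|\le\varepsilon,$$

*where $\nu$ is non-negative and symmetric.*

**Proof.** The total mass of $\lambda$ is at most $\|\lambda\|$. So by summing over atoms, Lemma 10 holds with any such $\lambda$ in place of $\delta_w$, and with $G$ purely atomic.

Start from $\lambda_0=\lambda$. Given $\lambda_i$, obtain in this way $G^{(i)}$ and $\xi_i$, with tolerance $2^{-i-1}\varepsilon$, and put $\lambda_{i+1}=\xi_i^{\rm sym}-\xi_i\ge0$. Then $G=\sum_{i\ge0}G^{(i)}$ is $m$-regular. All the terms being non-negative,

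$$T^{M-m}G=\sum_{i\ge0}(\lambda_i+\xi_i)=\lambda+\sum_{i\ge0}\xi_i^{\rm sym}.$$

Take $\nu$ to be the last sum. Both bounds follow by summation. □

**Proof of Theorem 9.** Let $\mathcal E$ be infinite. Choose integers $m_i$ with $m_1\ge3$, $m_{i+1}\ge m_i+2$ and $m_i+1\in\mathcal E$.

Write $m=m_1$, and take $2m$ distinct numbers $a_1,b_1,\ldots,a_m,b_m$ in $(0,1/m)$. Let $C$ be the sum of the rotations of $\bigotimes_i(\delta_{a_i}-\delta_{b_i})$. Then $TC=0$. The measure $C$ is not symmetric, since it charges $(a_1,a_2,a_3,\ldots,a_m)$ but not $(a_2,a_1,a_3,\ldots,a_m)$. So

$$\Lambda_1=C+|C|^{\rm sym}$$

is non-negative, rotation invariant and not symmetric, while $T\Lambda_1$ is symmetric.

Given $\Lambda_i$ on $\Delta_{m_i}$, Lemma 11 provides an $m_i$-regular measure $\Lambda_{i+1}$ on $\Delta_{m_{i+1}}$ with

$$T^{m_{i+1}-m_i}\Lambda_{i+1}=\Lambda_i+\nu_i,\qquad\|\nu_i\|\le2^{-i},\qquad\|r\Lambda_{i+1}\|\le2^{-i},$$

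where $\nu_i\ge0$ is symmetric. For any $i$ with $m_i\ge k$, put

$$G_k=T^{m_i-k}\Lambda_i+\sum_{l\ge i}T^{m_l-k}\nu_l . \tag{15}$$

This does not depend on $i$. It satisfies $TG_{k+1}=G_k$ and $0<\|G_1\|\le\|\Lambda_1\|+1$.

The series in (15) is symmetric. Taking $i=1$ shows that $G_k$ is rotation invariant for $k\le m_1$, and that $G_{m_1}$ is not symmetric. For $i\ge2$, regularity of $\Lambda_i$ shows that $G_k$ is rotation invariant for $m_{i-1}+2\le k\le m_i$. This covers every $k\notin\mathcal E$. Finally, for $i\ge2$,

$$\|rG_{m_i}\|\le2^{-(i-1)}+\sum_{l\ge i}2^{-l}\longrightarrow0 .$$

After division by $\|G_1\|$, the $G_k$ therefore belong to a sequence with all $P_i>0$ and $ER_k\to0$. This sequence is positive, and it is not ISBP. □

**Remark.** If no constraint is imposed in dimensions up to $m_1$, the construction can start from $\delta_w$ for any $w\in\Delta_{m_1}$, with tolerances as small as desired. Then $(P_1,\ldots,P_{m_1})=w$ with probability arbitrarily close to 1.

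## 6 The two-parameter model and other ranked frequencies

For $0\le\alpha<1$ and $\theta>-\alpha$, let GEM$(\alpha,\theta)$ be the law of

$$P_i=(1-W_1)\cdots(1-W_{i-1})W_i,$$

where the $W_i$ are independent beta$(1-\alpha,\theta+i\alpha)$ variables. This sequence is positive and ISBP; see [7] and [8, Proposition 24]. The law of $P^\downarrow$ is the two-parameter Poisson–Dirichlet distribution PD$(\alpha,\theta)$. A change of variables shows that the measures (1) are

$$G_k^0(dx)=c_k\,r(x)^{\theta+k\alpha-1}\prod_{i=1}^kx_i^{-\alpha}\,dx,\qquad x\in\Delta_k, \tag{16}$$

for some constants $c_k>0$.

Call a system *hereditary* if, for each $\sigma\in H_k$ and each non-empty $I\subseteq\mathbb N_k$, the relative order of $(\sigma(i),i\in I)$ defines an element of $H_{\#I}$. Such sequences of groups were studied by Atkinson and Beals [1]. Rotations and reversals are examples. For hereditary systems, condition (2) remains necessary even among orderings of Poisson–Dirichlet frequencies.

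**Theorem 12** *Let $H$ be hereditary, with $\Gamma_N\ne S_N$ for some $N$. For each $0\le\alpha<1$ and $\theta>-\alpha$ there is a non-exchangeable $H$-symmetric PEP whose ranked frequencies have law* PD$(\alpha,\theta)$. *The law of its frequencies in order of appearance can be taken to have a density between $1/2$ and $3/2$ relative to* GEM$(\alpha,\theta)$.

**Proof.** Use GEM$(\alpha,\theta)$ as the reference law. Call a term *large* if it exceeds $1/(N+1)$. There are at most $N$ large terms. With $\beta$ from Lemma 5 for $\Gamma_N$, let $\psi(x)=\beta(x)\prod_ix_i^{1+\alpha}$. If $(P_i)$ has exactly $N$ large terms, let $\Psi$ be the value of $\psi$ at these terms, taken in their order of appearance. Otherwise let $\Psi=0$. The main step is to compute

$$\Psi_k(x)=E^0[\Psi\mid(P_1,\ldots,P_k)=x].$$

Let $y$ be the subsequence of large coordinates of $x$, and let $N-l$ be its length. If $l=0$, then $\Psi_k(x)=\psi(y)$.

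Suppose $l\ge1$, and condition also on $P^\downarrow$. By (7), the conditional mean of $\Psi$ is $\sum_v\psi(y,v)\ell(v)$, where $v$ runs over ordered $l$-tuples of different remaining terms. Any such tuple forms the next $l$ picks with probability

$$\prod_{i=1}^l\frac{v_i}{r(x)-v_1-\cdots-v_{i-1}}.$$

Divide by this probability and use (1). It follows that, given $x$ alone, the expected number of tuples in $dv$ has density equal to the ratio of the densities of $G^0_{k+l}$ at $(x,v)$ and $G_k^0$ at $x$, divided by $v_1\cdots v_l$. Hence by (16)

$$\Psi_k(x)=\frac{c_{k+l}\prod_iy_i^{1+\alpha}}{c_k\,r(x)^{\theta+k\alpha-1}}\int_{v>0,\ |v|<r(x)}\beta(y,v)\,\ell(v)\,(r(x)-|v|)^{\theta+(k+l)\alpha-1}\,dv. \tag{17}$$

The integral converges absolutely, since the exponent exceeds $-1$.

If $l\ge2$, integrate first with $v_1,\ldots,v_{l-2}$ and $v_{l-1}+v_l$ held fixed. On such a segment $|v|$ is constant and $\ell(v)$ is proportional to $v_{l-1}$. So $\Psi_k(x)=0$ by (10).

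If $l=1$, then (17) is a function of $r(x)$ and $y$ that is $H_{N-1}$-invariant in $y$. If $l=0$, then $\Psi_k(x)$ is an $H_N$-invariant function of $y$. By heredity, applying an element of $H_k$ to $x$ permutes $y$ by an element of $H_{N-l}$. Thus $\Psi_k$ is $H_k$-invariant.

Now let $\Phi=E^0[\Psi\mid P^\downarrow]$, and take the density

$$F=1+\varepsilon(\Psi-\Phi),\qquad \varepsilon=\frac1{4\sup|\psi|}.$$

Then $1/2\le F\le3/2$ and $E^0[F\mid P^\downarrow]=1$, so the law of $P^\downarrow$ is unchanged. Weighting the reference law by the positive function $1-\varepsilon\Phi$ of $P^\downarrow$ gives a multiple of an ISBP law. So by (6), $G_k$ is a symmetric measure plus $\varepsilon\Psi_kG_k^0$, and is therefore $H_k$-invariant. But $\Psi_N=\psi$ on $U$, so $G_N$ is not symmetric. □

The theorem applies to reversal. For any fixed $K$, it also applies when $p$ is required to be symmetric for $k\le2K$, and for larger $k$ to be symmetric separately in its first $K$ and in its last $K$ arguments.

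Heredity cannot be dropped from Theorem 12. This follows from the next result, which gives the exact condition under which even permutations suffice.

**Theorem 13** *Let $q=(q_1\ge q_2\ge\cdots)$ be a positive random sequence. The following are equivalent:*

(i) *Every positive sequence $(P_i)$ with $P^\downarrow\stackrel d=q$, such that each $G_k$ is invariant under even permutations, is ISBP.*

(ii) *Almost surely, either $q$ has two equal terms or $\sum_iq_{i+1}/q_i=\infty$.*

*In particular,* (i) *holds for* PD$(\alpha,\theta)$ *with $0\le\alpha<1$ and $\theta>-\alpha$.*

**Proof.** Let $\mu$ be the law of a positive sequence. For $\sigma\in S_k$, acting on infinite sequences, define $\mu^\sigma$ by

$$\int f\,d\mu^\sigma=\int f(x_\sigma)\prod_{i=1}^{k-1}\frac{r(x_1,\ldots,x_i)}{r(x_{\sigma(1)},\ldots,x_{\sigma(i)})}\;\mu(dx).$$

This does not change if $k$ is increased. In dimensions $k$ and above, the measures (1) of $\mu^\sigma$ are the images under $\sigma$ of those of $\mu$. So all the $G_k$ are invariant under even permutations iff $\mu^\sigma=\mu$ for every even $\sigma$. Similarly, $\mu$ is ISBP iff $\mu^\sigma=\mu$ for every $\sigma$.

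Let $\mu^0$ be the law of a size-biased permutation of $q$. Given $q$, realize it by independent exponential times $X_i$ with rates $q_i$.

(ii) ⇒ (i). Permutations preserve $P^\downarrow$, so the countably many identities $\mu^\sigma=\mu$ pass to the conditional laws given $P^\downarrow$. Hence $q$ may be assumed deterministic. Let $\tau=(1\,2)$. The measure $\mu+\mu^\tau$ is finite, and its measures (1) are symmetric. It is therefore $2c\mu^0$ for some $c>0$, and

$$\mu=c(1+f)\mu^0,\qquad\mu^\tau=c(1-f)\mu^0,\qquad|f|\le1 .$$

Every odd $\sigma$ has $\mu^\sigma=\mu^\tau$ and $(\mu^0)^\sigma=\mu^0$. Consequently, $\mu^0$-almost surely, $f$ changes sign under every transposition. It must be shown that $f=0$ a.s.

If $q$ has two equal terms, every ordering of $q$ is fixed by some transposition, so $f=0$.

Otherwise regard $f$ as a function of $(X_i)$. It changes sign a.s. when $X_i$ and $X_{i+1}$ are interchanged. The density of this pair is at least $e^{-2}q_iq_{i+1}$ on $[0,1/q_i]^2$. So its law is the sum of a symmetric measure of mass $\gamma_i=e^{-2}q_{i+1}/q_i$ and a non-negative remainder. The symmetric part integrates $f$ to zero. Choose a set $I$ of indices of one parity with $\sum_{i\in I}\gamma_i=\infty$. The corresponding pairs are independent, so for all $n<n'$

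$$\big|E[f\mid X_1,\ldots,X_n]\big|\le\prod_{i\in I,\ n<i<n'}(1-\gamma_i).$$

Let $n'\to\infty$, and then use martingale convergence as $n\to\infty$, to get $f=0$.

(i) ⇒ (ii). Let $\mathcal L$ be the event that the $q_i$ are distinct and $\sum_iq_{i+1}/q_i<\infty$. Given $q$, the chance that $X_{i+1}<X_i$ is at most $q_{i+1}/q_i$. Also $X_i\to\infty$ a.s., since $\sum_iq_i<\infty$. By the Borel–Cantelli lemma, almost surely on $\mathcal L$ the size-biased order differs from the decreasing order by a finite permutation. Let $f$ be the sign of that permutation, with $f=0$ off $\mathcal L$. The law

$$\mu=\big(1+\tfrac12f-\tfrac12E[f\mid q]\big)\mu^0$$

has the prescribed ranked frequencies, and $\mu^\sigma=\mu$ for even $\sigma$. If $P(\mathcal L)>0$, then $\mu^\tau\ne\mu$, so (i) fails.

Finally, under GEM$(\alpha,\theta)$ the events

$$\{P_{i+1}>P_i\}=\{(1-W_i)W_{i+1}>W_i\},\qquad i\text{ even},$$

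are independent. Their probabilities are constant and positive if $\alpha=0$. If $\alpha>0$ they tend to $1/2$, because $i\alpha W_i$ converges in law to a gamma$(1-\alpha)$ variable. So infinitely many of these events occur a.s. On $\mathcal L$ the sequence is a.s. eventually decreasing, and hence $P(\mathcal L)=0$. □
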